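# Collective Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a group can be guaranteed to become more patient when its members do. Members rank prize sequences by discounted sums, and the group may use any complete and transitive ranking that respects strict unanimity. If there are at least four periods and one-period discount factors can vary independently, even over arbitrarily small open intervals, only a dictatorship provides the guarantee. With three periods, an anonymous rule does. Three further results hold when the horizon is infinite and all bounded prize sequences are ranked. Quasi-hyperbolic discounters also need a dictator. Exponential discounters must almost always adopt one member's discount factor. And if factors vary independently over a common interval, every anonymous rule has reversals arbitrarily close to the largest size that unanimity permits.

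## 1. Introduction

Many decisions about the future are made by households, boards and panels of experts. It is natural to expect that more patient people make a more patient group. This paper asks which ways of making group decisions have that property.

The most familiar one does not. Suppose Alice and Bob maximize the sum of their discounted utilities, she with exponential discount factor $0.9$ and he with $0.1$. An investment costs each of them 8 utils in period 2 and returns 10 in period 3. Its total value is $0.2$, so they take it. Now let Bob's factor rise to $0.3$. The total value falls to $-0.6$, and they turn the investment down.

Perhaps the fault lies with the meaning of "more patient." We use that of Quah and Strulovici (2013): each one-period discount factor is higher. Whitmeyer (2024) proposes a more demanding definition, based on normalized losses from delay. We observe in Proposition 2.4 that his order consists of exactly those changes in a member that make every utilitarian group more patient. However, with an infinite horizon it ranks no two distinct summable discounting sequences.

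Perhaps, then, the fault lies with utilitarianism. The group could adjust its weights to its members' discounting, protect whoever is worst off, or maximize a Nash product. We allow all of these, and any other complete and transitive ranking that respects strict unanimity. We call such a rule *monotone* if making the members more patient never turns the strict acceptance of an investment into its strict rejection.

Our main result, Theorem 3.2, is that a monotone rule is a dictatorship whenever there are at least four periods and the one-period factors can vary independently. The factors may be confined to arbitrarily small open intervals, and the prizes to any open convex set. We assume no continuity, separability, time consistency or independence of irrelevant alternatives. The number four is sharp.

We then take an infinite horizon and let the group rank all bounded prize sequences. Dictatorship persists when everyone is a quasi-hyperbolic discounter. When each member's discounting varies only through an exponential factor, the group must almost always copy one of its members (Theorem 3.4). For exponential discounters, the monotone rules that are also anonymous and continuous are, up to ties, the order statistics, such as the median. Finally, the failure cannot be kept small. If factors vary independently over a common interval, then under any anonymous rule an arbitrarily small rise in patience can move the group's factor from nearly the top of that interval to nearly the bottom (Theorem 3.6).

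The aggregation of time preferences has a large literature. Weighted sums of exponential discounters have declining discount rates (Weitzman, 2001; see also Gollier and Zeckhauser, 2005), and Chambers and Echenique (2018) axiomatize utilitarian and maxmin criteria. The composition effect in our example is familiar to demographers (Vaupel and Yashin, 1985). Chambers, Echenique and Miller (2023) characterize the geometric mean of discounting sequences. That rule is monotone, but it respects unanimity only over single dated rewards.

Two earlier findings deserve particular mention. Zuber (2011) and Jackson and Yariv (2015) show that a Paretian and time-consistent group of exponential discounters cannot compromise among their factors. They assume the stationarity of the group's preference, whereas Theorem 3.4 derives it.

The other is due to Hayashi (2020), who asks that society be Paretian and become more risk averse when its members do. He finds that, once the members' rankings of sure outcomes are fixed, society's risk preference must be one member's. The idea that a comparative attitude may be impossible to aggregate is thus his. His outcomes are social ones, such as allocations, which members can rank differently even without risk. Our members agree about everything except discounting, and the answer turns on the horizon and on the form of discounting. We know of no earlier counterpart to the four-period threshold or to our infinite-horizon results. Corollary 3.3 translates our main theorem back to risk.

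## 2. Groups of Discounters

Let $T\in\{2,3,\dots\}\cup\{\infty\}$. A *prize sequence* $x=(x_t)_{t=1}^T$ is a bounded real sequence, in utils. We use the supremum norm and write $e_t$ for one util at date $t$.

A *discounting sequence* $\alpha$ is strictly positive, strictly decreasing and summable, with $\alpha_1=1$. It values $x$ at $\alpha\cdot x=\sum_t\alpha_tx_t$. We identify $\alpha$ with its *factors* $a_t=\alpha_{t+1}/\alpha_t$, $t<T$. The factors of $\beta$ and $\gamma$ are $b$ and $c$. "Increasing" and "decreasing" are meant weakly. Between vectors, $\geq$ and $>$ hold coordinate by coordinate.

An *investment at date $t$* is a sequence $qe_{t+1}-pe_t$ with $p,q>0$, and its *price* is $p/q$. A *loan* is the negative of an investment and has the same price. Both are *trades*. Alice gains from an investment priced below $a_t$ and from a loan priced above $a_t$.

**Definition 2.1.** Alice, who discounts with $\alpha$, is *more patient* than Bob, who discounts with $\beta$, if $a\ge b$. Equivalently, $\alpha_t/\beta_t$ is increasing in $t$.

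A group has members $N=\{1,\dots,n\}$, $n\geq 2$, who all receive the same prizes. A *profile* $P=(a^1,\dots,a^n)$ lists their factors. The group ranks a nonempty, open and convex set $X$ of prize sequences.

**Definition 2.2.** A *rule* assigns to each profile $P$ in a given set a complete and transitive relation $\succsim_P$ on $X$. It is

- *Paretian* if $y\succ_P x$ whenever $\alpha^i\cdot y>\alpha^i\cdot x$ for all $i$;
- *monotone* if there are no profiles $P\le P'$ and $x,y\in X$ such that $y-x$ is an investment, $y\succ_P x$, and $x\succ_{P'}y$.

Monotonicity concerns only sequences that differ at two adjacent dates, and it forbids only strict reversals.

**Definition 2.3.** The group *follows* $\gamma$ at $P$ if $\gamma\cdot y>\gamma\cdot x$ implies $y\succ_P x$. A rule is *dictatorial* if there is a member $i$ such that the group follows $\alpha^i$ at every profile. It is *anonymous* if permuting the members does not change $\succsim_P$.

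We begin with utilitarian groups. Suppose Alice replaces Bob in a group whose other members have total weight $w$ and average discounting sequence $\gamma$. When must the group become more patient?

**Proposition 2.4.** *The ratio $(\alpha_t+w\gamma_t)/(\beta_t+w\gamma_t)$ is increasing in $t$ for every $w>0$ and every discounting sequence $\gamma$ if and only if*
$$\alpha_t-\alpha_{t+1}\le\beta_t-\beta_{t+1}\quad\text{for all }t<T.$$
*If $T=\infty$, this holds only if $\alpha=\beta$.*

*Proof.* Let $\Delta=\alpha-\beta$, so that $\Delta_1=0$ and the ratio equals $1+\Delta_t/(\beta_t+w\gamma_t)$. The displayed condition says that $\Delta$ is increasing.

$(\Leftarrow)$ A nonnegative increasing sequence divided by a positive decreasing one is increasing.

$(\Rightarrow)$ Letting $w\to\infty$ gives $\Delta_{t+1}\ge c_t\Delta_t$. Now let $c_t\to1$.

If $T=\infty$, then $\Delta_t\to0$, so an increasing $\Delta$ is zero. ∎

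The displayed condition is Whitmeyer's (2024, Corollary 3.11) characterization of his order. So the order that utilitarian groups respect is his, and it is silent when the horizon is infinite. With a short horizon, we can instead repair the weights.

**Proposition 2.5.** *If $T\le3$, ranking sequences by $\sum_i\alpha^i\cdot x/\alpha^i_2$ is Paretian, monotone and anonymous.*

*Proof.* The group's first factor is the harmonic mean of the $a^i_1$. Its second, if there is one, is the arithmetic mean of the $a^i_2$. Both are increasing in the profile. The other two properties are immediate. ∎

This repair works because every trade involves date 2. Once there are two trades with no date in common, no repair is available.

## 3. Collective Patience

**Definition 3.1.** A set $D$ of discounting sequences is

- *free* if it is given by $a_t\in I_t$ for all $t<T$, where the $I_t\subseteq(0,1)$ are nonempty open intervals;
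- *quasi-hyperbolic* if $T=\infty$ and it is given by $a_1\in I_1$ and $a_2=a_3=\dots\in I_2$, where $I_1,I_2\subseteq(0,1)$ are nonempty open intervals.

When $T=\infty$, the intervals of a free set must make all of its sequences summable; for instance, they may all lie below some number less than one. In the quasi-hyperbolic case (Laibson, 1997), taking $I_1$ below $I_2$ makes everyone present biased.

Our main theorem follows. Proofs not given in the text are in Appendix A.

**Theorem 3.2.** *Suppose that either*

*(i) $D$ is free and $4\le T\le\infty$; or*

*(ii) $D$ is quasi-hyperbolic and $X$ contains all prize sequences.*

*Then every Paretian and monotone rule on $D^n$ is dictatorial.*

The idea is as follows. Let Alice be more patient than Bob between dates 1 and 2, and less patient between dates 3 and 4. An outcome in which she gains $g$ and he loses $l$ can then be produced in two ways: by an investment at date 1, or by a loan at date 3. Ties aside, a Paretian group treats the two alike. Suppose it accepts them.

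Now multiply Alice's factor between dates 2 and 3 by $\lambda>1$. The investment is worth what it was, and the more patient group must still take it. So the group also takes the loan that is now worth $g$ to Alice and $-l$ to Bob. Undo the change. The less patient group must still take that loan, although it is worth only $g/\lambda$ to her. Repeating this, we find that the group will impose the loss $l$ on Bob for an arbitrarily small gain to Alice. The rest of the proof spreads her power to all prizes and profiles, and then passes from two agents to $n$.

The theorem also applies to risk. Let the possible prizes be $0,1,\dots,T$ dollars. A *spread* moves some probability from one prize to both of its neighbors.

**Corollary 3.3.** *Let $4\le T<\infty$, and let members have arbitrary strictly increasing, strictly concave expected utilities. Suppose a rule ranks full-support lotteries completely and transitively and is Paretian. If it never goes from strictly accepting a spread to strictly rejecting it when members become less risk averse, it is dictatorial.*

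*Proof.* Normalize a utility $v$ so that $v(0)=0$ and $v(1)=1$. Let $\alpha_t=v(t)-v(t-1)$, and let $x_t$ be the probability of at least $t$ dollars. Expected utility is $\alpha\cdot x$, on the open convex set $\{1>x_1>\dots>x_T>0\}$. Higher factors mean lower Arrow–Pratt risk aversion, and investments are spreads. Apply Theorem 3.2(i) with $I_t=(0,1)$. ∎

Exponential discounters are not covered by Theorem 3.2, since any two of them are ranked by patience. They can avoid a dictator, for example by adopting their median factor. They still cannot average, and the same is true for any fixed shapes of discounting.

**Theorem 3.4.** *Let $T=\infty$ and let $X$ contain all prize sequences. Fix a nonempty open interval $I\subseteq(0,1)$ and, for each member, a strictly positive decreasing sequence $\phi^i$ with $\phi^i_1=1$. Take a Paretian and monotone rule on the profiles*
$$\alpha^i_t=\phi^i_t\,\delta_i^{\,t-1},\qquad \delta\in I^n.$$

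*(i) At Lebesgue-almost every $\delta$, the group follows one of its members.*

*(ii) Suppose all members are exponential discounters, i.e., $\phi^i\equiv1$. Then there is an increasing, almost everywhere continuous function $f$, with $f(\delta)\in\{\delta_1,\dots,\delta_n\}$, such that the group follows exponential discounting with factor $f(\delta)$ wherever $f$ is continuous. Conversely, for any increasing $f$ with $f(\delta)\in\{\delta_1,\dots,\delta_n\}$, discounting with factor $f(\delta)$ is Paretian and monotone.*

The exceptional null set is needed. Two exponential discounters may use the lower factor when $\delta_1+\delta_2<1$, the higher when $\delta_1+\delta_2>1$, and the utilitarian rule on the boundary.

Call a rule *continuous* if $\{\delta: y\succ_\delta x\}$ is open for all $x$ and $y$.

**Corollary 3.5.** *In the setting of Theorem 3.4(ii), let the rule also be anonymous and continuous. Then there is a $k$ such that, at every profile, the group follows the member with the $k$-th lowest discount factor.*

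Order statistics are familiar from strategy-proof voting (Moulin, 1980). Here they arise with no reference to incentives, and the group's exponential discounting is a conclusion.

Might a group at least keep its reversals small? Suppose all factors lie in $(\underline d,\overline d)$. A Paretian group accepts every investment priced at $\underline d$ and rejects every one priced at $\overline d$. The worst conceivable reversal spans this whole range.

**Theorem 3.6.** *Let $T=\infty$, let $X$ contain all prize sequences, and let $D$ be free with $I_t=(\underline d,\overline d)$ for all $t$, where $\overline d<1$. Every Paretian rule on $D^n$ has at least one of the following properties.*

*(i) There is a member whom the group follows at every profile in a dense $G_\delta$ subset of $D^n$, in the product topology.*

*(ii) For every $\varepsilon\in(0,(\overline d-\underline d)/2)$, there are profiles $P\le P'$ that differ by less than $\varepsilon$ in every factor, and $x$, $t$ and $q>0$, such that*
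$$x+q\big(e_{t+1}-(\overline d-\varepsilon)e_t\big)\ \succ_P\ x\ \succ_{P'}\ x+q\big(e_{t+1}-(\underline d+\varepsilon)e_t\big).$$

*Every anonymous Paretian rule has property (ii).*

For instance, let all factors lie between $0.5$ and $0.99$. Under any anonymous Paretian rule, some group is willing to pay $0.98$ per util of next-period reward at some date. Yet after its members become imperceptibly more patient, it refuses to pay $0.51$.

## A. Omitted Proofs

### A.1. Preliminaries

All rules below are Paretian. Let $u_P(x)=(\alpha^i\cdot x)_{i\in N}$. Write $y\gg_P x$ if $y'\succ_P x'$ for all $y'$ near $y$ and all $x'$ near $x$. If the group follows $\gamma$ at $P$, then $\gamma\cdot y>\gamma\cdot x$ implies $y\gg_Px$.

**Lemma A.1.** *Let $x,y,x',y'\in X$.*

*(a) If $y\succsim_Px$, $u_P(y')>u_P(y)$ and $u_P(x)>u_P(x')$, then $y'\gg_Px'$.*

*(b) If $y\gg_Px$, $u_P(y')\ge u_P(y)$ and $u_P(x)\ge u_P(x')$, then $y'\gg_Px'$. In particular, $\gg_P$ depends only on utility vectors.*

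*(c) Let the rule be monotone and $P\le P'$. If $y-x$ is an investment, $y\gg_Px$ implies $y\gg_{P'}x$. If $y-x$ is a loan, $y\gg_{P'}x$ implies $y\gg_Px$.*

*Proof.* (a) The strict inequalities persist near $y'$ and $x'$. Use the Pareto property and transitivity.

(b) For small $\varepsilon>0$, $y-\varepsilon e_1\succ_Px+\varepsilon e_1$. Apply (a).

(c) Let $y-x$ be an investment at date $t$. For small $\varepsilon>0$, $y-\varepsilon e_t\succ_Px+\varepsilon e_t$, and the difference is still an investment. Monotonicity gives $y-\varepsilon e_t\succsim_{P'}x+\varepsilon e_t$, and (a) applies. The argument for loans is the same with $P$ and $P'$ exchanged. ∎

**Lemma A.2.** *Let $\gamma$ be a discounting sequence. Suppose $x+z\succ_Px$ whenever $x,x+z\in X$ and $z$ is a trade with $\gamma\cdot z>0$. Then the group follows $\gamma$ at $P$.*

*Proof.* Let $x,y\in X$, $z=y-x$ and $\gamma\cdot z>0$. Let $z'$ be the truncation of $z-\varepsilon e_1$ to the first $k$ dates. For small $\varepsilon>0$ and large $k$ (or $k=T$), we have $\gamma\cdot z'>0$, and every member gains from $z^k:=z-z'$.

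Choose $\varepsilon'>0$ so that $\gamma$ vanishes on $z'-\varepsilon'\sum_{t<k}e_t$. This vector is a linear combination of the $e_{t+1}-c_te_t$, $t<k$. Hence $z'=z^1+\dots+z^{k-1}$, where $z^t$ is supported on $\{t,t+1\}$ and $\gamma\cdot z^t>0$. Each such $z^t$ is either a trade or a gain for every member.

Move from $x$ to $y$ by repeating the steps $z^1/K,\dots,z^k/K$ a total of $K$ times. For large $K$ the path stays close to the segment from $x$ to $y$, and so in $X$. The group strictly prefers each step. ∎

### A.2. Theorem 3.2 Proof

Fix a nonempty proper coalition $S$. We write $(a,b)$ for the profile in which members of $S$ have factors $a$ and the others have $b$, and we abbreviate $u_P(x)$ to $(\alpha\cdot x,\beta\cdot x)$. Such a profile is *crossing* if $a_1>b_1$ and $a_3<b_3$. In case (ii), changing $a_3$ means changing all of $a_2,a_3,\dots$ together. In both cases $D$ is convex and closed under coordinatewise minima and maxima of factors.

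**Lemma A.3.** *Either the group follows $\alpha$ at every crossing profile $(a,b)$, or it follows $\beta$ at every one.*

*Proof.* For a crossing profile $P$, let $O_P$ be the set of points of $X$ that have a neighborhood on which the group follows $\alpha$. This set is open. By Lemma A.1(b), whether $x\in X$ belongs to it depends only on $u_P(x)$.

**Step 1.** *Every point of $X$ has an open neighborhood $U\subseteq X$ with the following property. If $x,y\in U$, $y\gg_Px$, and $u_P(y-x)=(g,-l)$ with $g,l>0$, then $(x+y)/2\in O_P$.*

Let $z$ be the investment at date 1 with $u_P(z)=(g,-l)$. It has $q=(g+l)/(a_1-b_1)$ and $p=l+qb_1$. By Lemma A.1(b), $x+z\gg_Px$.

In case (i), obtain $P'$ from $P$ by raising $a_2$ to $\lambda a_2\in I_2$, for a fixed $\lambda>1$. In case (ii), obtain $P'$ by raising $a_3$ to a fixed $a_3'\in(a_3,b_3)$. In both cases $u_{P'}(z)=(g,-l)$.

Let $z'=p'e_s-q'e_{s+1}$ be the loan with $u_{P'}(z')=(g,-l)$, where $s=3$ in case (i) and $s$ is large in case (ii). Explicitly,
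$$q'=\frac{g/\alpha'_s+l/\beta_s}{b_s-a'_s},\qquad p'=\frac{g}{\alpha'_s}+q'a'_s.$$
The three parts of the next chain use Lemma A.1(c), (b) and (c), in that order:
$$x+z\gg_Px\ \Rightarrow\ x+z\gg_{P'}x\ \Rightarrow\ x+z'\gg_{P'}x\ \Rightarrow\ x+z'\gg_Px.$$
We have $\beta\cdot z'=-l$. In case (i), $\alpha\cdot z'=g/\lambda$. In case (ii),
$$\alpha\cdot z'=\alpha_s\big(g/\alpha'_s+q'(a'_s-a_s)\big),$$
which tends to $0$ as $s\to\infty$ because $\alpha_s/\alpha'_s\to0$ and $\alpha_s/\beta_s\to0$. Iterating in case (i), and using Lemma A.1(b), we may therefore replace the gain $g$ by any smaller positive number while holding the worse sequence fixed. The same chain, applied to $y\gg_Py-z$, does so while holding the better sequence fixed.

Write $u_P(x)=(w_1,w_2)$, and take $w_1\le k<k'\le w_1+g$. Using the two reductions in turn, and writing $\gg_P$ between utility vectors, we obtain
$$(k',w_2-l)\gg_P(w_1,w_2)\qquad\text{and then}\qquad(k',w_2-l)\gg_P(k,w_2).$$
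In case (i), every sequence used lies within a fixed multiple of $g+l$ of $x$, and so in $X$ if $U$ is small. In case (ii), there is nothing to check.

By Lemma A.1(b), the group follows $\alpha$ among all sequences whose utility vectors lie in the rectangle $[w_1,w_1+g]\times[w_2-l,w_2]$. The center of this rectangle is $u_P((x+y)/2)$, which proves the step.

**Step 2.** *If $O_P=X$, the group follows $\alpha$. If $O_P$ is empty, it follows $\beta$.*

For the first claim, cut the segment between two sequences into short pieces and use transitivity.

For the second, suppose the group does not follow $\beta$, so that $y\succsim_Px$ and $\beta\cdot y<\beta\cdot x$ for some $x,y$. Cut the segment between them into pieces, each inside one of the neighborhoods of Step 1. By completeness and transitivity, the endpoints of some piece satisfy the same two conditions. Call them $x$ and $y$ again. The Pareto property gives $\alpha\cdot y\ge\alpha\cdot x$. By Lemma A.1(a), Step 1 applies to $y+\varepsilon e_1$ and $x-\varepsilon e_1$ for small $\varepsilon>0$. So $O_P$ is nonempty.

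**Step 3.** *$O_P$ is the same for all crossing $P$.*

First let $P=(a,b)\le P'=(a',b')$, with $b'_1<a_1$ and $a'_3<b_3$. Both profiles are then crossing.

If $x\in O_P$, take a small investment $z$ at date 1 priced in $(b'_1,a_1)$. Then $x+z\gg_Px-z$, so $x+z\gg_{P'}x-z$. At $P'$, coalition $S$ gains from $z$ and the others lose, so Step 1 gives $x\in O_{P'}$.

If $x\in O_{P'}$, take a small loan $z$ at date 3 priced in $(a'_3,b_3)$. Then $x+z\gg_{P'}x-z$, so $x+z\gg_Px-z$, and Step 1 gives $x\in O_P$. Thus $O_P=O_{P'}$.

Any two crossing profiles are joined by a segment on which $a_1-b_1$ and $b_3-a_3$ are bounded away from zero. Cut it into short pieces. The previous argument applies to each endpoint of a piece and the coordinatewise maximum of its two endpoints. This proves the step. Call the common set $O$.

**Step 4.** *$O$ is empty or equal to $X$.*

Choose crossing profiles $P=(a,b)$ and $P'=(a',b')$ such that $\alpha,\beta,\alpha',\beta'$ are linearly independent. They can be chosen one at a time, because $1,\ a_1,\ a_1a_2,\ a_1a_2a_3$ are linearly independent polynomials, even when $a_2=a_3$.

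There is then a bounded linear map $z\mapsto z'$ with $u_P(z')=u_P(z)$ and $u_{P'}(z')=0$. Let $x\in X\setminus O$ and let $z$ be small. The sequence $x+z-z'$ has the same $u_P$ as $x$, and the same $u_{P'}$ as $x+z$. Hence $x+z\notin O$. So $O$ and $X\setminus O$ are both open, and $X$ is connected.

Steps 2–4 give the lemma. ∎

Call a coalition *decisive* if, at every profile and from every starting point in $X$, the group strictly accepts any feasible trade from which all of the coalition's members gain. The coalition $N$ is decisive, and the empty one is not.

**Claim A.4.** *For every nonempty proper coalition $S$, either $S$ or $N\setminus S$ is decisive.*

*Proof.* Let $C^+$ be the set of profiles $(a,b)$ with $a_1>b_1$ and $a_3<b_3$. Let $C^-$ be the set with both inequalities reversed. By Lemma A.3, applied to $S$ and to $N\setminus S$, the group follows one of the two coalitions throughout $C^+$ and one throughout $C^-$.

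We first show that it is the same coalition. Take $P=(a,b)$ with $a_1>b_1$ and $a_3>b_3$. We use Lemma A.1(c) in each of two cases.

- Suppose $S$ is followed on $C^+$ and $N\setminus S$ on $C^-$. Lowering $a_3$ leads into $C^+$, so at $P$ the group accepts, in the sense of $\gg_P$, any investment at date 1 that benefits $S$. Raising $b_1$ leads into $C^-$, so it accepts any loan at date 3 that benefits $N\setminus S$.
- Suppose the roles are reversed. Lowering $a_1$ shows that the group accepts any investment at date 3 that benefits $S$. Raising $b_3$ shows that it accepts any loan at date 1 that benefits $N\setminus S$.

In either case we can pick a small such investment $z$ and loan $z'$ with $u_P(z)=(g,-g)$ and $u_P(z')=(-g,g)$. Then $x+z+z'\gg_Px+z\gg_Px$, while $u_P(x+z+z')=u_P(x)$. This contradicts Lemma A.1(b).

Say, then, that $S$ is followed on both sets. Take any profile $P$ and an investment at date $t$ from which all of $S$ gains. Let $a$ and $b$ be the coordinatewise minima of the factors in $S$ and in $N\setminus S$. If $t=1$, lower $b_1$ and $a_3$ to enter $C^+$. If $t\geq2$, lower $a_1$ and $b_3$ to enter $C^-$. The resulting profile is below $P$, and $a_t$ is unchanged. The investment is accepted there and, by Lemma A.1(c), at $P$.

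For a loan, start from the coordinatewise maxima. Raise $b_1$ and $a_3$ if $t=1$, and raise $a_1$ and $b_3$ if $t\ge2$. The same reasoning applies. ∎

We finish with a contraction argument in the manner of Arrow (1963). Let $S$ be a minimal decisive coalition, and suppose it splits into nonempty parts $S_1$ and $S_2$. Put $S_3=N\setminus S$. By minimality and Claim A.4, $S_2\cup S_3$ and $S_1\cup S_3$ are decisive, and $S_3$ is nonempty. So the union of any two of the three parts is decisive.

Give the three parts factors $a,b,c\in D$ with
$$b_1<a_1<c_1,\qquad a_t<b_t<c_t\quad(t\ge2),$$
chosen so that the restrictions of $\alpha,\beta,\gamma$ to dates $2,3,4$ are linearly independent. This is possible because $1,\ a_2,\ a_2a_3$ are linearly independent polynomials, even when $a_2=a_3$.

Let $\mu$ have the median factors $(a_1,b_2,b_3,\dots)$. Any trade that benefits $\mu$ benefits two of the parts. By Lemma A.2, the group follows $\mu$.

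By independence, there is a $z$ supported on the first four dates with $z_1=-1$ and $\alpha\cdot z=\beta\cdot z=\gamma\cdot z=0$. Since
$$\mu=\frac{a_1}{b_1}\,\beta-\Big(\frac{a_1}{b_1}-1\Big)e_1,$$
we have $\mu\cdot z>0$. For small $\varepsilon>0$, the group therefore strictly accepts a small multiple of $z-\varepsilon e_1$, from which every member loses. This contradicts the Pareto property.

Hence $S=\{i\}$ for some $i$. By Lemma A.2, the group follows $\alpha^i$ at every profile. ∎

### A.3. A Linearization Lemma

From here on, $T=\infty$ and $X$ contains all prize sequences. Define
$$K_P=\{z: x+rz\succsim_Px\text{ for all }x\text{ and all }r>0\},$$
$$\Gamma_P=\{\gamma\in\operatorname{conv}\{\alpha^1,\dots,\alpha^n\}:\gamma\cdot z\ge0\text{ for all }z\in K_P\}.$$
By transitivity, $K_P$ is a convex cone. The construction is modeled on the unambiguous preference of Ghirardato, Maccheroni and Marinacci (2004). Call two profiles *independent* if the linear spans of their discounting sequences meet only at zero.

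**Lemma A.5.** *(a) $\Gamma_P$ is nonempty. If $\gamma\cdot z>0$ for all $\gamma\in\Gamma_P$, then $x+z\succ_Px$ for all $x$.*

*(b) Let $P$ and $P'$ be independent, $\gamma\in\Gamma_P$ and $\gamma'\in\Gamma_{P'}$. If $c_t>\pi>0$ and $c'_t<\pi'$, there are $x$ and $q>0$ with*
$$x+q(e_{t+1}-\pi e_t)\ \succ_P\ x\ \succ_{P'}\ x+q(e_{t+1}-\pi'e_t).$$

*Proof.* (a) Fix $z$. If $u_P(z-k)>0$ for some $k\in K_P$, then $x+z\succ_Px+k\succsim_Px$ for all $x$. Otherwise, the convex set $u_P(z-K_P)$ misses the open positive orthant of $\mathbb R^n$. Separation gives a convex combination $\gamma$ of the $\alpha^i$ with $\gamma\cdot z\le\gamma\cdot k$ for all $k\in K_P$. As $K_P$ is a cone, $\gamma\in\Gamma_P$ and $\gamma\cdot z\le0$. This proves the second claim. For $z=0$ the first alternative is impossible, so $\Gamma_P$ is nonempty.

(b) Take $\pi_0\in(\pi,c_t)$ and $z=e_{t+1}-\pi_0e_t$. As $\gamma\cdot z>0$, we have $-z\notin K_P$. So $y_1+rz\succ_Py_1$ for some $y_1$ and $r>0$. Cutting this step into $k$ equal pieces, we find a $y_k$ with $y_k+(r/k)z\succ_Py_k$.

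Given a small $q>0$, put $k=\lceil r/q\rceil$. Then $r/k\le q$ and $q\pi<r\pi_0/k$, so every member strictly prefers $q(e_{t+1}-\pi e_t)$ to $(r/k)z$. By Lemma A.1(a), the sequence $y=y_k-\varepsilon e_1$, for small $\varepsilon>0$, satisfies
$$y+q(e_{t+1}-\pi e_t)\gg_Py.$$
Symmetrically, using a price in $(c'_t,\pi')$ and rounding down, every small $q$ admits a $y'$ with
$$y'\gg_{P'}y'+q(e_{t+1}-\pi'e_t).$$
Fix a $q$ that works for both. By independence, some $x$ has $u_P(x)=u_P(y)$ and $u_{P'}(x)=u_{P'}(y')$. Lemma A.1(b) completes the proof. ∎

### A.4. Theorem 3.4 Proof

We identify profiles with vectors $\delta\in I^n$.

**Step 1.** *If $\delta<\delta'$, $\gamma\in\Gamma_\delta$ and $\gamma'\in\Gamma_{\delta'}$, then $c\le c'$.*

For independent profiles, this follows from monotonicity and Lemma A.5(b) with $\pi=\pi'$. In general, note that the sequences $(\phi^i_td^{t-1})_t$, for distinct $d$, are linearly independent. Choosing one coordinate at a time, we can therefore find a $\delta''$ with $\delta<\delta''<\delta'$ that is independent of both. Compare $\gamma$ and $\gamma'$ with an element of $\Gamma_{\delta''}$.

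**Step 2.** *At almost every profile, the group follows a weighted average of its members.*

Define
$$h_t(\delta)=\sup\{c_t:\gamma\in\Gamma_{\delta'},\ \delta'<\delta\},\qquad h_t^+(\delta)=\lim_{\varepsilon\downarrow0}h_t(\delta+\varepsilon\mathbf 1).$$
Each $h_t$ is increasing and lower semicontinuous. By Step 1, every $\gamma\in\Gamma_\delta$ satisfies $h_t(\delta)\le c_t\le h_t^+(\delta)$.

Let $L$ be the Borel set on which $h_t=h_t^+$ for all $t$. Its complement meets each line with direction $\mathbf 1$ in a countable set, and so is null. On $L$, the set $\Gamma_\delta$ has a single element $\gamma(\delta)$, whose factors are the $h_t(\delta)$. By Lemma A.5(a), the group follows it. Moreover, if $\delta\le\delta'$ are in $L$, then $\gamma_t(\delta')/\gamma_t(\delta)$ is increasing in $t$.

**Step 3.** *At almost every profile, only one weight is positive.*

Fix a subsequence of dates along which each $(\phi^i_t/\phi^j_t)^{1/t}$ has a limit $\rho_{ij}\in[0,\infty]$. All limits in this step are along that subsequence. Remove from $L$ the null set on which $\rho_{ij}\delta_i/\delta_j=1$ for some $i\neq j$.

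At each remaining $\delta$, every ratio $\alpha^i_t/\alpha^j_t$ with $i\ne j$ tends to $0$ or $\infty$. This ranks the members strictly, with $i$ above $j$ when the limit is $\infty$. It also makes their sequences linearly independent. So the weights in $\gamma(\delta)=\sum_iw_i\alpha^i$ are unique and, by Cramer's rule, Borel in $\delta$.

Let $E_{ij}$ be the Borel set on which $i$ is ranked first and $j$ second among the members with positive weight. Suppose $\delta,\delta'\in E_{ij}$ differ only in that $\delta_j<\delta'_j$, and let $w'$ be the weights at $\delta'$. Then
$$\frac{\gamma_t(\delta)}{w_i\alpha^i_t}=1+\Big(\frac{w_j}{w_i}+o(1)\Big)\frac{\alpha^j_t}{\alpha^i_t},\qquad
\frac{\gamma_t(\delta')}{w'_i\alpha^i_t}=1+\Big(\frac{w'_j}{w'_i}+o(1)\Big)\Big(\frac{\delta'_j}{\delta_j}\Big)^{t-1}\frac{\alpha^j_t}{\alpha^i_t}.$$
Both expressions tend to $1$, since $i$ is ranked above $j$ at both profiles. The second is eventually strictly larger than the first. Hence $\gamma_t(\delta')/\gamma_t(\delta)$ converges to $w'_i/w_i$ while eventually exceeding it. An increasing sequence cannot do so.

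Thus $E_{ij}$ meets each line parallel to the $j$-th axis at most once. By Fubini's theorem it is null. This proves (i).

**Step 4.** *Exponential discounters.*

Let $f=h_1$. Given $\delta$, take profiles $\delta^k<\delta$ that converge to $\delta$ and lie in the full-measure set of Step 3. At $\delta^k$, all of the $h_t$ equal the same coordinate of $\delta^k$. As $h_t$ is increasing and lower semicontinuous, $h_t(\delta^k)\to h_t(\delta)$. Therefore $h_t=f$ for all $t$, and $f(\delta)\in\{\delta_1,\dots,\delta_n\}$.

It follows that $L$, as defined in Step 2, is exactly the set of continuity points of $f$. There the group follows exponential discounting with factor $f(\delta)$.

For the converse, a rule that copies a member at each profile is Paretian, and it is monotone because $f$ is increasing. ∎

### A.5. Corollary 3.5 Proof

Suppose $h_1(\delta)<h_1^+(\delta)$. For $\pi$ strictly between these numbers, let $z_\pi=e_2-\pi e_1$. By Lemma A.5(a), the group strictly prefers $0$ to $z_\pi$ at every $\delta'<\delta$, and $z_\pi$ to $0$ at every $\delta'>\delta$. Continuity of the rule gives $z_\pi\sim_\delta0$ for all such $\pi$. This contradicts the Pareto property, since everyone prefers a lower price.

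So $f$ is continuous everywhere, and the group always follows the factor $f(\delta)$. On the connected set $\{\delta_1<\dots<\delta_n\}$, a continuous function with $f(\delta)\in\{\delta_1,\dots,\delta_n\}$ equals $\delta_k$ for a fixed $k$. Anonymity makes $f$ symmetric, and continuity extends the formula to profiles with ties. ∎

### A.6. Theorem 3.6 Proof

Suppose (ii) fails for some $\varepsilon$. Call a pair $P\le P'$ *scrambled* if its $2n$ discounting sequences are linearly independent and, for all $i\ne j$ and all $k\in\mathbb N$, there is a date $t$ with
$$\alpha^i_t>k\alpha^l_t\ \ (l\ne i),\qquad \alpha'^{\,j}_t>k\alpha'^{\,l}_t\ \ (l\ne j),\qquad a^i_t>\overline d-\frac\varepsilon2,\qquad a'^{\,j}_t<\underline d+\frac\varepsilon2.\tag{1}$$

**Step 1.** *If a scrambled pair differs by less than $\varepsilon$ in every factor, then $\Gamma_P=\{\alpha^i\}$ and $\Gamma_{P'}=\{\alpha'^{\,i}\}$ for some $i$.*

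Otherwise, some $\gamma\in\Gamma_P$ puts positive weight on a member $i$, and some $\gamma'\in\Gamma_{P'}$ puts positive weight on a member $j\ne i$. If $\gamma=\sum_lw_l\alpha^l$, then $c_t$ is the average of the $a^l_t$ with weights proportional to $w_l\alpha^l_t$, and likewise for $c'_t$. For large $k$, a date satisfying (1) therefore has $c_t>\overline d-\varepsilon$ and $c'_t<\underline d+\varepsilon$. Lemma A.5(b) then produces the reversal in (ii), a contradiction.

**Step 2.** *Scrambled pairs connect generic profiles.*

Fix an integer $M>1/\varepsilon$. For profiles $P$ and $Q$, with coordinatewise maximum $P\vee Q$, put
$$P_r=\Big(1-\frac rM\Big)P+\frac rM\,(P\vee Q),\qquad r=0,\dots,M.$$
Let $G$ be the set of $(P,Q)$ for which every pair $(P_r,P_{r+1})$ is scrambled. We claim that $G$ is a dense $G_\delta$ in $D^n\times D^n$.

There are countably many requirements. Each is open, since it is witnessed by strict inequalities, or by a nonzero determinant, involving finitely many dates. For density, we must meet any one requirement after an arbitrary finite initial segment of $(P,Q)$.

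For linear independence at a given $r$, continue with constant factors, higher in $Q$ than in $P$, such that the $2n$ values in $P_r$ and $P_{r+1}$ are distinct.

For (1) at given $r,i,j,k$, choose $d_0<d_1$ in $(\underline d,\overline d)$, and choose $d$ with
$$d_0+\frac rM(d_1-d_0)<d<d_0+\frac{r+1}M(d_1-d_0).$$
For a long stretch of dates, give $i$ the factor $d$ in both $P$ and $Q$. Give $j$ the factor $d_0$ in $P$ and $d_1$ in $Q$, and give everyone else $d_0$ in both. Along this stretch, $i$ has the strictly highest factor in $P_r$, and $j$ has the strictly highest in $P_{r+1}$. So the first two inequalities in (1) eventually hold. At such a date, let $P$ and $Q$ agree, with $i$'s factor near $\overline d$ and $j$'s near $\underline d$. The claim follows from the Baire category theorem.

**Step 3.** *Conclusion.*

The set $G^*=\{(P,Q):(P,Q)\in G\text{ and }(Q,P)\in G\}$ is also a dense $G_\delta$. For $(P,Q)\in G^*$, apply Step 1 along the chains from $P$ and from $Q$ to $P\vee Q$. It shows that $\Gamma_P$ and $\Gamma_Q$ each consist of the discounting sequence of one and the same member.

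The Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41) says that a comeager subset of a product of two Polish spaces has comeagerly many comeager sections. So for some $Q$, the set $H=\{P:(P,Q)\in G^*\}$ is a dense $G_\delta$. Let $i$ be the member selected at $Q$, who is unique because the sequences in $Q$ are linearly independent. By Lemma A.5(a), the group follows $i$ throughout $H$. This is (i).

Finally, suppose an anonymous rule satisfies (i) with member $i$ and set $H$, and take $j\neq i$. By the Baire category theorem, some $P\in H$ has $a^i_1\ne a^j_1$ and remains in $H$ when $i$ and $j$ are exchanged. At $P$, the group follows both $\alpha^i$ and $\alpha^j$. This is impossible, since they disagree about an investment at date 1. Hence every anonymous Paretian rule satisfies (ii). ∎
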